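\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title[The Size of the Solutions to White's Equations]{Transcendence Degree, Height, and the Size of the Solutions to White's Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
White's vector extension of the Bellman equations computes the Pareto efficient returns of deterministic history-dependent policies. We ask how many vectors it produces in a fixed stationary model as the horizon $N$ grows. The answer is arithmetic. If the transition probabilities generate a field of transcendence degree $d$, there are at most $\exp(O(N^{d+1}))$ vectors. The exponent is attained for every positive transition law that offers a choice: for strictly opposed objectives, the logarithm of the count is asymptotic to a constant times $N^{d+1}$. For algebraic probabilities the constant is given by an explicit height. A lower bound for arbitrary conflicting rewards shows that, for almost every transition law, Markovian policies attain a vanishing fraction of White's vectors. In Mifrani's counterexample to White's theorem, the equations produce $4^{N+o(N)}$ vectors, whereas the efficient Markovian returns number $\exp((\pi+o(1))\sqrt{N/2})$.
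\end{abstract}

\section{Introduction}

White (1982) proposed a set-valued recursion for the efficient returns of a Markov decision process with vector rewards. Mifrani (2023) showed that it does not in general yield the efficient returns of Markovian policies. It yields those of policies that may consult the whole history of states. In his counterexample, which has four epochs, the recursion produces thirteen vectors, while the efficient Markovian returns number six.

Our purpose is to find out how such counts grow with the horizon. Markovian policies are exponential in number and history-dependent policies are doubly exponential, so a wide range is open. We shall see that the position of White's solution in this range is governed by the algebraic relations among the transition probabilities. We give bounds for arbitrary rewards (Section 2), reduce the counting of returns to a lattice point problem (Section 3), solve that problem (Sections 4 and 5), and return to the counterexample (Section 6).

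The closest earlier work is that of Mandow, P\'erez de la Cruz and Pozas (2020). They bound the number of efficient vectors by a polynomial in the horizon for deterministic undiscounted models with bounded integer rewards. Adapting an example of Hansen (1980), they show that exponential growth can occur when these hypotheses are relaxed. Hardness and approximation for deterministic policies are studied by Delgrange et al.\ (2020) and McMahan (2024). Mifrani and Noll (2025) and Feinstein et al.\ (2026) pass to randomized policies, whose returns form a continuum. To our knowledge, the growth law for a fixed stochastic model has not been determined before. Heights are known to govern other growth problems: Breuillard and Varj\'u (2020) relate the number of subset sums of powers of an algebraic number to its Mahler measure, and the height below resembles that of a set of matrices in Breuillard (2011).

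Let $S=\{1,\dots,n\}$ be the state set, let the action sets $A_s$ be finite, and let $D=\prod_sA_s$ be the set of decision rules. The transition probabilities $p(j|s,a)$, the rewards $R(s,a)\in\R^m$ and the terminal rewards $R_\circ(s)\in\R^m$ depend neither on the epoch nor on the horizon. A horizon of $N$ epochs comprises $N-1$ decisions. A \emph{policy} assigns an action to each history of states, and it is \emph{Markovian} if it uses only the epoch and the current state. Let $W^N(s)$ be the set of expected total rewards, or \emph{returns}, of all policies from $s$ over $N$ epochs. Let $V^N(s)$ be the subset attained by Markovian policies. Continuations after different histories can be chosen independently, so $W^1(s)=\{R_\circ(s)\}$ and
\begin{equation}\label{W}
W^{N+1}(s)=\bigcup_{a\in A_s}\Bigl(R(s,a)+\sum_{j}p(j|s,a)W^N(j)\Bigr),
\end{equation}
where sets are added elementwise. Write $e(X)$ for the set of componentwise maximal elements of $X\subseteq\R^m$. White's equations are $U^1(s)=\{R_\circ(s)\}$ and
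\[
U^{N+1}(s)=e\Bigl(\bigcup_{a\in A_s}\Bigl(R(s,a)+\sum_{j}p(j|s,a)U^N(j)\Bigr)\Bigr).
\]
By Theorem 5 of Mifrani (2023), $U^N(s)=e(W^N(s))$.

Let $K$ be the field generated over $\Q$ by the transition probabilities. Let $d$ be its transcendence degree, that is, the largest number of algebraically independent transition probabilities. Each $\delta\in D$ has a transition matrix $P_\delta$. Let $d_*$ be the minimum over $\delta$ of the transcendence degree of the field generated by the entries of $P_\delta$. Except in Theorem 1(a), we make the following assumption, which holds in Mifrani's counterexample.

\begin{assumption}
We have $n\ge2$, and $p(j|s,a)>0$ for all $j,s,a$.
\end{assumption}

\begin{theorem}
\textup{(a)} In every model, $\log|U^N(s)|\le\log|W^N(s)|=O(N^{d+1})$.

\textup{(b)} Under Assumption 1, either all the sets $U^N(s)$ are singletons, or there is $c>0$ such that $\log|U^N(s)|\ge cN^{d_*+1}$ for all $s$ and all large $N$.
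\end{theorem}

When $d_*=d$, this settles the order of $\log|U^N(s)|$ for all rewards. For a finer statement, call the objectives \emph{opposed} if there is a vector $\lambda$ with positive components such that $\lambda\cdot u$ is constant on each $W^N(s)$. This happens, for instance, when the objectives share a fixed amount at each epoch. No return then dominates another, so $U^N(s)=W^N(s)$.

\begin{theorem}
Under Assumption 1 there is a number $h\in(0,\infty)$, depending only on the transition law, with the following property. For all rewards there is an integer $\kappa\ge0$ such that, for all $s$,
\[
\lim_{N\to\infty}\frac{\log|W^N(s)|}{N^{d+1}}=\kappa h.
\]
Here $\kappa=0$ only if all the sets $W^N(s)$ are singletons. For opposed objectives the same limit holds for $U^N(s)$.
\end{theorem}

If some state has two actions, we may give one of them the reward $(1,-1)$ and set all other rewards to zero. Hence the exponent in Theorem 1(a) is attained for every positive transition law that offers a choice.

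Some vocabulary is needed to describe the constants. An \emph{arc} is a triple $x=(i,a,j)$ with $a\in A_i$, and $p_x=p(j|i,a)$. Let $E$ be the set of arcs. A \emph{path} $\gamma$ is a sequence of consecutive arcs, of length $|\gamma|$ and weight $p(\gamma)=\prod p_x$. A \emph{cycle} is a closed path that repeats no other state; loops are included. Fix $\delta_0\in D$, write $i\to j$ for the arc $(i,\delta_0(i),j)$, and let $\theta$ be the weight of $1\to1$. Let $F\subseteq K$ be the field generated by the numbers $p(\gamma)/\theta^{|\gamma|}$, where $\gamma$ ranges over cycles. We shall see that $\kappa$ is the dimension of the $F$-span of $W^N(s)-W^N(s)$ for large $N$.

Suppose that $d=0$. For each place $v$ of the number field $K$, let $|\cdot|_v$ extend the corresponding standard absolute value of $\Q$. Put
\[
\rho_v=\begin{cases}
\max_{\delta\in D}\ \text{spectral radius of }\bigl(|P_\delta(i,j)|_v\bigr)_{i,j},& v\text{ archimedean},\\[2pt]
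\max_{\gamma\text{ a cycle}}|p(\gamma)|_v^{1/|\gamma|},&\text{otherwise},
\end{cases}
\]
and define the \emph{height} of the transition law by $H=\prod_v\rho_v^{[K_v:\Q_v]/[K:\Q]}$.

\begin{theorem}
Under Assumption 1, if $d=0$, then $h=[F:\Q]\log H$. In particular, for rational probabilities, $|W^N(s)|^{1/N}\to\bigl(\prod_{\ell\text{ prime}}\rho_\ell\bigr)^\kappa$.
\end{theorem}

Throughout, $c$ and $C$ denote positive constants that do not depend on the horizon and may change from line to line.

\section{Bounds for Arbitrary Rewards}

The upper bound rests on writing products of probabilities in integer coordinates.

\begin{lemma}\label{embed}
Let $Y\subset\R$ be a finite set such that $\Q(Y)$ has transcendence degree $d$. For $N\ge1$, let $\Lambda_N$ be the additive group generated by the products of at most $N$ factors from $Y$. There is an injective homomorphism $\iota_N:\Lambda_N\to\Z^k$, with $k\le CN^d$, that sends each such product to a vector of $\ell^1$-norm at most $C^N$.
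\end{lemma}

\begin{proof}
Take a transcendence basis $t=(t_1,\dots,t_d)$, and a basis of the finite extension $\Q(Y)/\Q(t)$ that contains $1$. Choose $q\in\Z[t]\setminus\{0\}$ such that multiplication by $qy$ has a matrix over $\Z[t]$ for each $y\in Y\cup\{1\}$. If $z$ is one of the products, the coordinates of $q^Nz$ form a column of a product of $N$ such matrices. They are therefore integer polynomials of degree at most $CN$, whose coefficients have total absolute value at most $C^N$. For $z\in\Lambda_N$, let $\iota_N(z)$ list the coefficients of the coordinates of $q^Nz$.
\end{proof}

\begin{proof}[Proof of Theorem 1(a)]
A return is determined by the expected number of uses of each state-action pair and by the probabilities of the terminal states. Each of these boundedly many numbers is a sum of at most $Nn^N$ products of at most $N$ transition probabilities. By Lemma \ref{embed}, each takes at most $(2Nn^NC^N+1)^{CN^d}=\exp(O(N^{d+1}))$ values.
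\end{proof}

\emph{Assumption 1 is in force from now on.} For the lower bound we shall recover a transition matrix from ratios of path weights. Given a finite sequence $\omega$ of decision rules, let $F_\omega$ be the field generated by the ratios $p(\gamma)/p(\gamma')$, where $\gamma$ and $\gamma'$ follow $\omega$, start at the same state, and end at the same state.

\begin{lemma}\label{perron}
If a rule $\delta$ occurs twice in $\omega$, the entries of $P_\delta$ are algebraic over $F_\omega$. Moreover, $K$ is a finite extension of $F$.
\end{lemma}

\begin{proof}
A ratio for a consecutive part of $\omega$ is also a ratio for $\omega$, since both paths can be extended identically. We may thus suppose that $\omega=(\delta,\delta_2,\dots,\delta_r,\delta)$ with $r\ge1$. Put $P=P_\delta$ and $Q=P_{\delta_2}\cdots P_{\delta_r}P$. Fix a state $s$, let $\beta$ be the weight of staying at $s$ during the first $r$ steps, and set
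\[
G(i,j)=\frac{P(s,i)\,Q(i,j)}{\beta\,P(s,j)}.
\]
The numerator is a sum of weights of paths from $s$ to $j$ that follow $\omega$. The denominator is the weight of one such path. Hence $G$ is a positive matrix over $F_\omega$.

Since $Q$ is stochastic, $\sum_jG(i,j)P(s,j)=P(s,i)/\beta$. By the Perron--Frobenius theorem, $1/\beta$ is a simple eigenvalue of $G$, and $P(s,\cdot)$ is its only eigenvector with sum $1$. Thus $\beta$ is algebraic over $F_\omega$, and the entries $P(s,\cdot)$ lie in $F_\omega(\beta)$.

Finally, $F_\omega\subseteq F$: close both paths of a ratio with the same arc, and decompose the results into cycles. Taking $\omega=(\delta,\delta)$ for each $\delta$ shows that the finitely many generators of $K$ are algebraic over $F$.
\end{proof}

\begin{proof}[Proof of Theorem 1(b)]
Suppose that $U^{N_0}(j)$ is not a singleton. Then some $\lambda$ with positive components has two distinct maximizers $u,u'$ in the finite set $W^{N_0}(j)$. Indeed, a maximizer that was always unique would be locally constant in $\lambda$, hence constant. By continuity it would maximize every coordinate, and so be the only efficient vector.

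Let $N=T+N_0$. Backward induction for the scalar rewards $\lambda\cdot R$ and $\lambda\cdot R_\circ$ gives optimal rules $\delta_1,\dots,\delta_T$ for the first $T$ steps. Following them, and then any $\lambda$-optimal continuations, maximizes $\lambda$ over $W^N(s)$ and so gives an efficient return. After each path from $s$ to $j$ we may continue with either $u$ or $u'$. Hence $|U^N(s)|$ is at least the number of distinct subset sums of the weights of the paths from $s$ to $j$ that follow $\delta_1,\dots,\delta_T$.

There are $n^{T-1}$ such paths, all of positive weight. Their partial sums are distinct, which proves the claim when $d_*=0$.

Let $d_*\ge1$. Among the $T$ steps, mark off at least $cT$ blocks of $|D|+1$ consecutive steps, leaving a free step before and after each block. There are finitely many sequences of rules of that length, so one sequence $\omega$ occupies at least $c'T$ blocks. Some rule occurs twice in $\omega$. By Lemma \ref{perron}, there are algebraically independent ratios $\alpha_i=p(\gamma_i)/p(\gamma'_i)$, $1\le i\le d_*$, among the generators of $F_\omega$.

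Assign $k=\lfloor c'T/d_*\rfloor$ of these blocks to each $i$. In each block assigned to $i$, allow either $\gamma_i$ or $\gamma_i'$, and fix the path elsewhere. The free steps make these choices compatible. For each $y\in\{0,\dots,k\}^{d_*}$ we obtain $\prod_i\binom{k}{y_i}$ paths whose weight is $\prod_i\alpha_i^{y_i}$ times a common factor. These monomials are linearly independent over $\Q$, so the number of subset sums is at least
\[
\prod_y\Bigl(1+\prod_i\binom{k}{y_i}\Bigr).
\]
Each factor with $k/3\le y_1\le2k/3$ exceeds $2^{k/3}$, and there are at least $ck^{d_*}$ such factors.
\end{proof}

Say that a policy has $k$ \emph{memory states} if, from a fixed initial memory, its action and its next memory are functions of the epoch, the state, and a memory taking $k$ values. Markovian policies are the case $k=1$. There are at most $\exp(CNk\log(k+1))$ such policies, so Theorem 1(b) has the following consequence.

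\begin{corollary}
Suppose that $d_*\ge1$ and that some $U^{N_0}(j)$ is not a singleton. For large $N$, the fraction of $U^N(s)$ that lies in $V^N(s)$ is at most $\exp(-cN^{d_*+1})$. Moreover, some vector of $U^N(s)$ requires at least $cN^{d_*}/\log N$ memory states.
\end{corollary}

For Lebesgue almost every transition law, $d_*=n(n-1)$ and $d=(n-1)\sum_s|A_s|$.

\section{On a Lattice That Counts the Policy Returns}

The \emph{type} of a path is the vector $f\in\Z_{\ge0}^E$ that counts its arcs. A \emph{circulation} is a vector $f\in\Z_{\ge0}^E$ with equal inflow and outflow at each state, or equivalently a sum of types of cycles. Write $|f|=\sum_xf_x$ and $p^f=\prod_xp_x^{f_x}$. Let $\Gamma_N$ be the set of circulations with $|f|=N$, so that $|\Gamma_N|\le(N+1)^{|E|}$.

For $f\in\Z_{\ge0}^E$, define $\mu(f)$ by
\begin{equation}\label{mu}
1/\mu(f)=\max_q q^f,
\end{equation}
where $q$ ranges over all transition laws on $E$, positive or not. The maximum is attained at the empirical frequencies of $f$. From \eqref{mu} we get $1\le\mu(f)\le n^{|f|}$ and $\mu(f+f')\ge\mu(f)\mu(f')$.

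The next lemma says that $\mu(f)$ measures how many paths of type $f$ a single policy can accommodate. Part (b) uses the last-exit construction of van Aardenne-Ehrenfest and de Bruijn (1951).

\begin{lemma}\label{types}
\textup{(a)} At most $\mu(f)$ paths of type $f$ from a given state are consistent with a given policy.

\textup{(b)} There is a circulation $f^0$ such that, for each $T$ and each $f\in\Gamma_T$, some policy is consistent with at least $\mu(f)/(T+1)^{|E|}$ paths from $1$ to $1$ of type $f+f^0$.
\end{lemma}

\begin{proof}
(a) Under any law $q$, these paths are disjoint events, each of probability $q^f$.

(b) Let $f^0$ consist of the arcs $1\to i$ and $i\to1$ for all $i\ne1$. At each state, list the outgoing arcs of $f+f^0$ with multiplicity. First come those of $f$, grouped by action in a fixed order of the actions, and ordered arbitrarily within each group. Then come those of $f^0$, in a fixed order.

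Start at $1$ and always take the first unused arc. Since inflow equals outflow, the walk can stop only at $1$, and only once all arcs into $1$ have been used. These include the last arc of every other list. Hence the walk has type $f+f^0$.

Different lists give different paths. The action at the $k$th visit to a state does not depend on the orders within groups, so all these paths are consistent with one policy. Their number is a product of multinomial coefficients, one for each state-action pair. The claim follows from the inequality $k!/\prod_jk_j!\ge(k+1)^{-n}\prod_j(k/k_j)^{k_j}$, where $k=k_1+\dots+k_n$ (Cover and Thomas, 2006, Theorem 11.1.3).
\end{proof}

For a circulation $f$, put $w(f)=p^f/\theta^{|f|}\in F$. Let $M_N$ be the additive group generated by the $w(f)$ with $f\in\Gamma_N$. It is a lattice in the real vector space $M_N\otimes_\Z\R$, on which we define the norm
\[
\|z\|_N=\min\Bigl\{\sum_{f\in\Gamma_N}\frac{|\xi_f|}{\mu(f)}:\ z=\sum_{f\in\Gamma_N}w(f)\otimes\xi_f,\ \xi_f\in\R\Bigr\}.
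\]
Put $B_N=\{z\in M_N:\|z\|_N\le1\}$. We have $M_NM_L\subseteq M_{N+L}$ and
\begin{equation}\label{sub}
\|zz'\|_{N+L}\le\|z\|_N\|z'\|_L.
\end{equation}
The loop $1\to1$ shows that $1\in B_1$. Hence $M_N$ and $B_N$ increase with $N$, and $\bigcup_NM_N$ is a ring with fraction field $F$.

The type $f^1$ of the path $1\to1\to2\to1$ has $\mu(f^1)=4$. Multiplication by $w(f^1)^k$ therefore gives
\begin{equation}\label{absorb}
\bigl|\{z\in M_N:\|z\|_N\le4^k\}\bigr|\le|B_{N+3k}|.
\end{equation}

The norm allows real coefficients, whereas a policy can select only a whole number of histories. The following lemma removes this obstacle.

\begin{lemma}\label{round}
There is a constant $C_0$ such that every $z\in B_N$, for every $N$, can be written as $\sum_{f\in\Gamma_N}k_fw(f)$ with integers $|k_f|\le C_0\mu(f)$.
\end{lemma}

\begin{proof}
Consider the ring of formal integer combinations of symbols $[f]$, one for each circulation, with $[f][f']=[f+f']$ and graded by $|f|$. It is generated by the finitely many cycles, so it is Noetherian. The kernel of the homomorphism $[f]\mapsto w(f)y^{|f|}$ into $F[y]$ thus has finitely many homogeneous generators $g_1,\dots,g_r$. It follows that the integer relations among the $w(f)$, $f\in\Gamma_N$, are generated by the products $[f']g_i$ of degree $N$. The real relations in $M_N\otimes\R$ are spanned by the same products.

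Represent $z$ both by an integer coefficient vector $k'$ and by a real vector $\xi$ with $|\xi_f|\le\mu(f)$. Then $\xi-k'=\sum t_{i,f'}[f']g_i$ for some reals $t_{i,f'}$. The integer vector
\[
k=k'+\sum\lfloor t_{i,f'}\rfloor[f']g_i
\]
also represents $z$. A given term of $g_i$ contributes to a given coordinate for at most one $f'$. Hence $|k_f-\xi_f|$ is at most the total absolute value of the coefficients of $g_1,\dots,g_r$, which does not depend on $N$. Since $\mu(f)\ge1$, the lemma follows.
\end{proof}

Let $\Sigma_N(s)$ be the $F$-span of $W^N(s)-W^N(s)$ in $\R^m$. It lies in the $K$-span of the rewards, which has finite dimension over $F$ by Lemma \ref{perron}. By \eqref{W},
\[
p(j|s,a)\,\Sigma_N(j)\subseteq\Sigma_{N+1}(s)\qquad\text{for all }j,s,a.
\]
Consequently there are $N_0$ and $\kappa$ such that $\dim_F\Sigma_N(s)=\kappa$ for all $s$ and all $N\ge N_0$. Also, $\kappa=0$ only if every $W^N(s)$ is a singleton. From $N_0$ on the inclusions are equalities. Hence $\Sigma(s)=\theta^{-N}\Sigma_N(s)$ does not depend on $N$ for $N>N_0$.

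\begin{proposition}\label{sandwich}
For all $s$ and all large $N$,
\[
|B_{N-\lceil C\log N\rceil}|^\kappa\le|W^N(s)|\le|B_{N+\lceil C\log N\rceil}|^\kappa.
\]
\end{proposition}

\begin{proof}
We may suppose that $\kappa\ge1$. We begin with the upper bound. A return $u\in W^N(s)$ is a sum, over the paths of length $N-1$ consistent with a policy, of weight times total reward. Close each path that ends at $j$ with the arc $j\to s$. This gives
\[
\theta^{-N}u=\sum_{j,b}z_{j,b}\,\frac{b}{p_{j\to s}},\qquad z_{j,b}\in M_N,
\]
where $b$ ranges over the reward vectors of the model, terminal ones included. A path collects $b$ at most $N$ times, and adding an arc does not decrease $\mu$. By Lemma \ref{types}(a), $\|z_{j,b}\|_N\le N|\Gamma_N|$.

Choose an $F$-linear map $\phi:\R^m\to F^\kappa$ that is injective on $\Sigma(s)$. After clearing denominators, we may suppose that all coordinates of the finitely many vectors $\phi(b/p_{j\to s})$ lie in one $M_L$. Then $u\mapsto\phi(\theta^{-N}u)$ is injective on $W^N(s)$. By \eqref{sub}, its coordinates lie in $M_{N+L}$ and have norm bounded by a polynomial in $N$. Now apply \eqref{absorb}.

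For the lower bound, choose $u_i,u_i'\in W^{N_0}(1)$, $1\le i\le\kappa$, whose differences $\Delta_i=u_i'-u_i$ are linearly independent over $F$. Given $T$, let $J=\lceil2C_0(T+1)^{|E|}\rceil$, and choose $k=O(\log T)$ with $2^k\ge\kappa J|\Gamma_T|$.

Use $\delta_0$ for the first $1+3k$ steps. The arc $s\to1$ followed by $k$ blocks, each equal to $1\to1\to2\to1$ or to $1\to2\to1\to1$, gives $2^k$ prefixes of equal weight. Assign $J$ of them to each pair $(i,f)$ with $f\in\Gamma_T$. After such a prefix, follow the policy of Lemma \ref{types}(b) for $f$ during $T+|f^0|$ steps.

Each pair $(i,f)$ now has at least $2C_0\mu(f)$ histories of its own. They end at $1$ and have weight $\beta w(f)$, where $\beta>0$ and the length are the same for all pairs. After each of them we may continue with $u_i$ or $u_i'$. Fix the policy everywhere else. For $N=1+3k+T+|f^0|+N_0$, the set $W^N(s)$ then contains a translate of
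\[
\Bigl\{\beta\sum_{i=1}^\kappa\sum_{f\in\Gamma_T}k_{i,f}\,w(f)\Delta_i:\ k_{i,f}\in\Z,\ |k_{i,f}|\le C_0\mu(f)\Bigr\}.
\]
By Lemma \ref{round} and the independence of the $\Delta_i$, this set has at least $|B_T|^\kappa$ elements. Since $N=T+O(\log T)$, and $|W^N(s)|$ is nondecreasing in $N$ by \eqref{W}, the lower bound follows.
\end{proof}

To prove Theorem 2, it now suffices to show that $\log|B_N|/N^{d+1}$ has a positive finite limit $h$. The sets $B_N$ do not depend on the rewards.

\section{Transcendental Transition Probabilities}

Suppose that $d\ge1$. The limit we need is of the kind known as an arithmetic volume. We obtain it through the filtration by successive minima, following Boucksom and Chen (2011). We borrow two facts.

First, let a lattice of rank $r\ge1$ in a normed space have successive minima $\sigma_1,\dots,\sigma_r$, and let $B$ be its set of points of norm at most $1$. Then
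\begin{equation}\label{henk}
r^{-r}\prod_i\max(1,1/\sigma_i)\le|B|\le6^r\prod_i\max(1,1/\sigma_i).
\end{equation}
The upper bound follows from Henk (2002). For the lower bound, take integer combinations of independent vectors realizing the minima, with coefficients at most $1/(r\sigma_i)$ in absolute value.

Second, let a finite set $Y$ generate a field of transcendence degree $d$ over $\Q$. Let $L_N$ be a $\Q$-subspace of the span of the products of at most $N$ factors from $Y$. Suppose that $L_0=\Q$, that $L_NL_{N'}\subseteq L_{N+N'}$, and that $L_N\ne0$ for all large $N$. Then $\dim_\Q L_N/N^d$ converges. This is the limit theorem for graded linear series on a proper variety over an arbitrary field (Cutkosky, 2014, extending Kaveh and Khovanskii, 2012). It is applied here to the projective closure of $\operatorname{Spec}\Q[Y]$.

\begin{proposition}
If $d\ge1$, then $\log|B_N|/N^{d+1}$ has a positive finite limit.
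\end{proposition}

\begin{proof}
Let $Y$ be the set of values of $w$ on cycles. It generates $F$, which has transcendence degree $d$ by Lemma \ref{perron}. By Lemma \ref{embed}, $M_N$ has rank $O(N^d)$. Extending $\iota_N$ linearly to $M_N\otimes\R$, we also find
\[
1\le|\iota_N(z)|_1\le C^Nn^N\|z\|_N\qquad\text{for }z\in M_N\setminus\{0\}.
\]
For $\tau>0$, let $L_N^\tau\subseteq F$ be the $\Q$-span of $\{z\in M_N:\|z\|_N\le\exp(-\tau N)\}$. Its dimension is the number of successive minima not exceeding $\exp(-\tau N)$. By the last display, it vanishes for all $N\ge1$ once $\tau$ exceeds a constant $\tau_0$. Thus \eqref{henk} gives
\begin{equation}\label{integral}
\frac{\log|B_N|}{N^{d+1}}=\int_0^{\tau_0}\frac{\dim L_N^\tau}{N^d}\,d\tau+O\Bigl(\frac{\log N}{N}\Bigr).
\end{equation}

By \eqref{sub}, $L_N^\tau L_{N'}^\tau\subseteq L_{N+N'}^\tau$. Let $\tau^*$ be the supremum of those $\tau$ for which $L_N^\tau\ne0$ for some $N\ge1$. For $\tau>\tau^*$ the integrand vanishes. For $\tau<\tau^*$ there are $k\ge1$ and a nonzero $z\in M_k$ with $\|z\|_k<\exp(-\tau k)$. Then $z^{\lfloor N/k\rfloor}\in L_N^\tau$ for all large $N$, and the second fact shows that the integrand converges. By bounded convergence, \eqref{integral} has a finite limit.

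For positivity, choose $d$ algebraically independent elements of $Y$. Multiply their monomials of degree at most $N/(2n)$ by $w(f^1)^{\lfloor N/6\rfloor}$. Cycles have length at most $n$, so this gives at least $cN^d$ independent elements of $M_N$, each of norm at most $4^{-\lfloor N/6\rfloor}$. For large $N$ the integrand is therefore at least $c$ on $(0,1/6)$.
\end{proof}

\section{Algebraic Transition Probabilities}

Suppose that $d=0$, so that $F$ is a number field. We use a classical estimate (Lang, 1994, Chapter V, \S1). Let $b_v>0$ be given for each place $v$ of $F$, with $b_v$ in the value group at each finite place and $b_v=1$ at almost all places. Put $\Pi=\prod_vb_v^{[F_v:\Q_v]}$. Then
\begin{equation}\label{lang}
c\,\Pi\le\bigl|\{z\in F:|z|_v\le b_v\text{ for all }v\}\bigr|\le\max(1,C\Pi),
\end{equation}
with constants depending only on $F$.

\begin{proposition}
If $d=0$, then $\log|B_N|/N\to[F:\Q]\log H$, and this limit is positive.
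\end{proposition}

\begin{proof}
Define
\[
b_v(N)=\begin{cases}\max_{f\in\Gamma_N}\mu(f)|w(f)|_v,&v\text{ archimedean},\\ \max_{f\in\Gamma_N}|w(f)|_v,&\text{otherwise},\end{cases}
\]
and let $\Pi_N\ge1$ be the corresponding product. Each $z\in B_N$ satisfies $|z|_v\le b_v(N)$ for all $v$. Hence $|B_N|\le C\Pi_N$.

For the converse, let $\mathcal O$ be the ring of integers of $F$. Clearing the denominators of a $\Z$-basis of $\mathcal O$, we find $L$ and $g\ne0$ with $g\mathcal O\subseteq M_L$. For $N\ge L$ we may then identify $M_N\otimes\R$ with $F\otimes\R=\prod_{v\mid\infty}F_v$.

Let $z\in F$ satisfy $|z|_v\le b_v(N)$ at the finite places and $|z|_v\le\varepsilon b_v(N)$ at the archimedean ones. The first conditions say that $z$ lies in the fractional ideal generated by $M_N$. Hence $gz\in M_{N+L}$. For archimedean $v$, let $f_v$ attain $b_v(N)$. We can write $z=\sum_{v\mid\infty}\xi_vw(f_v)$, where $\xi_v\in F\otimes\R$ is supported at $v$ and $|\xi_v|_v\le\varepsilon\mu(f_v)$. By \eqref{sub} and the equivalence of norms on $F\otimes\R$,
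\[
\|gz\|_{N+L}\le\sum_{v\mid\infty}\frac{\|g\xi_v\|_L}{\mu(f_v)}\le C\varepsilon.
\]
Taking $\varepsilon=1/C$ and using \eqref{lang}, we obtain $|B_{N+L}|\ge c\,\Pi_N$.

It remains to evaluate $\Pi_N$. In terms of the places of $K$,
\[
\Pi_N^{1/[F:\Q]}=\prod_vb_v(N)^{[K_v:\Q_v]/[K:\Q]},
\]
and only a fixed finite set of places contributes. By the product formula for $\theta$, it suffices to show that $|\theta|_v\,b_v(N)^{1/N}\to\rho_v$ for each $v$.

At a finite place, decomposition into cycles gives $|p^f|_v\le\rho_v^N$ for $f\in\Gamma_N$. Repeating an optimal cycle and adding fewer than $n$ loops gives an $f$ with $|p^f|_v\ge c\rho_v^N$.

At an archimedean place, let $\delta$ attain $\rho_v$. Let $P$ be the matrix with entries $|P_\delta(i,j)|_v$, and let $y$ be its positive right eigenvector. Then $\sum_j|p(j|i,a)|_vy_j\le\rho_vy_i$ for every pair $(i,a)$. Otherwise, changing $\delta(i)$ to $a$ would increase the spectral radius. The numbers $q_{(i,a,j)}=|p(j|i,a)|_vy_j/(\rho_vy_i)$ are thus bounded above by a transition law. The factors $y_j/y_i$ cancel over a circulation, so \eqref{mu} gives
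\[
|p^f|_v=\rho_v^Nq^f\le\rho_v^N/\mu(f)\qquad(f\in\Gamma_N).
\]
In the other direction, Lemma \ref{types}(a) gives $\operatorname{tr}P^N\le n|\Gamma_N|\,|\theta|_v^N\,b_v(N)$. Since $P$ is positive, $(\operatorname{tr}P^N)^{1/N}\to\rho_v$. This proves the formula.

Finally, \eqref{absorb} applied to the integers in $M_1$ gives $|B_{1+3k}|\ge4^k$, so the limit is positive.
\end{proof}

Propositions 1, 2 and 3 together prove Theorems 2 and 3.

\section{Two Examples}

\emph{A coin.} Let $n=2$, and let every action lead to state $1$ with probability $\eta\in(0,1)$. Each state has two actions, paying $(1,0)$ and $(0,1)$, and the terminal rewards vanish. The objectives are opposed, $F=\Q(\eta)$, and $\kappa=1$.

For algebraic $\eta$, we have $\rho_v=|\eta|_v+|1-\eta|_v$ at archimedean places and $\rho_v=\max(|\eta|_v,|1-\eta|_v)$ elsewhere. Thus $|U^N(s)|^{1/N}$ tends to $b$ if $\eta=a/b$ in lowest terms. It tends to $2+\sqrt5$ if $\eta=(\sqrt5-1)/2$.

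For transcendental $\eta$ an elementary count is available. The first objective is an integer combination of the independent numbers $\eta^k(1-\eta)^{N-2-k}$, with coefficients between $0$ and $N\binom{N-2}{k}$. The last decision alone produces all coefficients up to $\binom{N-2}{k}$. Hence $\log|U^N(s)|\sim\sum_k\log\binom{N-2}{k}\sim N^2/2$, and $h=1/2$.

\smallskip
\emph{Mifrani's counterexample.} Here $n=2$ and the actions are $a_1,a_2$. We have $p(1|1,a_1)=3/4$, and every other state-action pair leads to each state with probability $1/2$. The rewards are
\begin{gather*}
R(1,a_1)=(11,-5),\quad R(1,a_2)=(9,5),\quad R(2,a_1)=(5,5),\\
R(2,a_2)=(5,-10),\quad R_\circ(1)=(1,0),\quad R_\circ(2)=(0,1).
\end{gather*}

\begin{proposition}
In this model, $\log|U^N(1)|\sim N\log4$, whereas $\log|e(V^N(1))|\sim\pi\sqrt{N/2}$.
\end{proposition}

\begin{proof}
Let $u^0$ be the return of the policy that always takes $a_2$ in state $1$ and $a_1$ in state $2$. The returns of this policy from the two states differ by $(4,0)$ before the last epoch, and by $(1,-1)$ at the last epoch. Summing the one-step advantages over this policy, we find that any policy has return
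\begin{equation}\label{ex}
u^0+y\,(3,-10)+z\,(\tfrac94,-\tfrac{41}4)+z'\,(0,-15).
\end{equation}
Here $y$ is the expected number of uses of $(1,a_1)$ at epochs up to $N-2$, and $z$ is the probability of its use at epoch $N-1$. The number $z'$ is the expected number of uses of $(2,a_2)$. Every return with $z=z'=0$ maximizes $\lambda=(10,3)$, and so is efficient.

These returns form the set $W^{N-1}(1)$ of the model in which $(2,a_2)$ is deleted and the last decision is absorbed into the terminal reward. That model has $F=\Q$, $\kappa=1$, $\rho_2=4$, and $\rho_v=1$ at every other place. Theorem 3 gives $|U^N(1)|\ge4^{N-o(N)}$. Conversely, distinct efficient vectors have distinct first coordinates, and these lie in $4^{-N}\Z\cap[0,11N]$. This proves the first claim.

Let $\nu(k)$ be the number of partitions of $k$ in which no part occurs more than three times. It is known that $\log\nu(k)\sim\pi\sqrt{k/2}$ (Hagis, 1971). An efficient Markovian return has $z'=0$. It is therefore described by the word of actions used in state $1$. After an $a_2$ in this word, the state is uniformly distributed. A run of $\ell$ letters $a_1$ that follows an $a_2$, and ends by epoch $N-2$, thus contributes to $y$ the amount
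\[
\sum_{i=0}^{\ell-1}\Bigl(\frac23-\frac16\,4^{-i}\Bigr)=\frac{2\ell}3-\frac29+\frac29\,4^{-\ell}.
\]

Consider the first $N-2$ letters of the word. There are polynomially many possibilities for $z$, for the length of the initial run of $a_1$, and for the number and total length of the other runs. Given these, the return is determined by $\sum4^{-\ell}$ over the other runs. Carrying in base $4$ does not increase $\sum\ell$. Hence this sum is an integer at most $N$ plus $\sum_{\ell\ge1}c_\ell4^{-\ell}$, with integers $0\le c_\ell\le3$ and $\sum\ell c_\ell\le N$. It follows that $|e(V^N(1))|\le N^{O(1)}\sum_{k\le N}\nu(k)$.

Conversely, take a partition counted by $\nu(N-2)$. Replace each part $j$ by $a_2$ followed by $j-1$ letters $a_1$, and append a final $a_2$. The resulting return is efficient by \eqref{ex}. Among partitions with the same number of parts, $y$ determines $\sum4^{-j}$, and hence the partition. Thus $|e(V^N(1))|\ge\nu(N-2)/N$.
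\end{proof}

Now replace $p(1|2,a_1)=p(1|2,a_2)=1/2$ by any transcendental number in $(0,1)$, however close to $1/2$. Then $d=d_*=1$, and $U^2(1)$ still has two elements. By Theorem 1, $\log|U^N(1)|$ is now of order $N^2$.

\section{Conclusion}

For a stationary model with positive transition probabilities and at least one choice, the largest order that $\log|U^N(s)|$ can have over all rewards is exactly $N^{d+1}$. For opposed objectives the leading constant exists, and in the algebraic case it is given by a height. For almost every transition law, any conflict between the objectives makes all but a vanishing fraction of White's vectors unattainable by Markovian policies. These results concern the exact solutions, and they do not restrict schemes that round the vectors.

Stationarity cannot be dropped. Give the coin of Section 6 algebraically independent biases at different epochs. The $2^{N-2}$ histories at the last decision then have probabilities that are linearly independent over $\Q$, so the equations produce at least $2^{2^{N-2}}$ vectors.

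Three matters are not settled here. When $d_*<d$ and the objectives are not opposed, we have only placed the exponent between $d_*+1$ and $d+1$. When some transition probabilities vanish, we have proved only the upper bound. For $d\ge1$, we have described $h$ as the limit of \eqref{integral}, but have given no closed form in general.

\end{document}
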